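# Knowledge-Sharing Ability Has No Finite Basis of Future Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zhang and Perrussel interpret alternating-time temporal logic (ATL) with imperfect information and perfect recall on the assumption that a coalition pools its knowledge. They obtain an exact fixed-point law for "always" and one-sided laws for "until". We ask whether finitely many further operators could give a fixed-point account of all temporal abilities, as next-step ability does under perfect information. For future operators the answer is no. The ability to achieve $k\ge2$ eventualities cannot be expressed with Boolean connectives, monadic least and greatest fixed points, and any future operators of fewer than $k$ arguments. This holds even when a single agent chooses between two actions, and for bounded horizons it becomes an exponential lower bound on formula size. We also determine for which Boolean combinations of eventualities the original logic can express ability. With a past operator, finitely many ω-regular coalition operators still cannot express all of ATL\*, but one non-regular goal can.

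## 1 Introduction

In ATL, the formula $\langle\!\langle G\rangle\!\rangle\gamma$ says that coalition $G$ can enforce the temporal goal $\gamma$. Under perfect information, a small vocabulary suffices for such statements. Next-step ability and fixed points express all of ATL\*, in which goals are arbitrary linear-time formulas [1].

Jiang, Zhang and Perrussel [7] study how much of this picture survives when information is imperfect but shared inside each coalition. Their Proposition 2 recovers the laws of coalition logic, including superadditivity: disjoint coalitions can combine their abilities. Their Theorem 1 unfolds "always" exactly, but gives separate necessary and sufficient conditions for "until".

Both results suggest enlarging the language. Reachability under imperfect information is not definable in the epistemic μ-calculus [3], so something like "until" must remain primitive. Moreover, when $k$ disjoint coalitions can each enforce an eventuality, their union can enforce
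$$E_k=\Diamond p_1\wedge\dots\wedge\Diamond p_k ,$$
and this goal lies outside the syntax of ATL. One may hope that "until", or some finite set of stronger primitives, generates all such abilities once fixed points are available.

We determine the limits of this repair. All results hold for every nonempty coalition, and fixed-point variables range over sets of histories.

1. Without past operators, nesting and fixed points cannot increase the *width* of an ω-regular goal, which counts the obligations that may remain at one time. The logic of [7], with or without fixed points, expresses ability for a Boolean combination of eventualities only if it reduces to one eventuality or one invariant. These results allow arbitrary finite action sets (Theorem 1 and its corollaries).
2. For $k\ge 2$, no future operators with fewer than $k$ arguments express $\langle\!\langle G\rangle\!\rangle E_k$. The operators need not be strategic, regular or computable, and two actions suffice (Theorem 2).
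3. With a past operator, there is still no finite basis of ω-regular coalition operators (Theorem 3). If regularity is dropped as well, a finite basis exists (Theorem 4).

Section 2 illustrates the difficulty. Section 3 sets up the logic and two lemmas, and Section 4 proves the theorems. Sections 5 and 6 discuss earlier work and open questions.

## 2 A Motivating Example

**Example 1.** A guesser $g$ is handed a closed shell containing one of two tokens, $p$ or $q$. She wants both and may order one more. There are two indistinguishable initial states, labelled $p$ and $q$, and two distinguishable sink states, labelled by the token delivered. In the model $M_1$ she can order $p$ or order $q$. In $M_2$ she can also order "the token I lack".

The formula $\langle\!\langle g\rangle\!\rangle(\Diamond p\wedge\Diamond q)$ is false initially in $M_1$ and true in $M_2$. Yet no formula of [7] separates the two models. In each initial state, a goal $\bigcirc\varphi$, $\Box\varphi$ or $\varphi\,\mathcal U\psi$ is won, lost or still open. If it is open, it requires the next state to lie in a certain set, and this set is the same for both initial states. So whenever the third order succeeds, one of the first two succeeds as well. Induction on formulas completes the argument.

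This example can be handled by naming the third order, or by adding an operator for two eventualities. We will see that neither remedy works in general.

## 3 The Framework

We extend the language of [7] with fixed points and arbitrary operators, and then prove two properties of the extension.

### 3.1 Syntax

Fix a finite nonempty set $N$ of agents. Coalitions are nonempty subsets of $N$. Write $[k]=\{1,\dots,k\}$ and $\Sigma_k=2^{[k]}$.

**Definition 1.** A $k$-ary *goal* is a set $L\subseteq\Sigma_k^\omega$. Its *residual* after a finite word $u$ is $u^{-1}L=\{v:uv\in L\}$. Let $\mathrm{Res}_d(L)$ be the set of nonempty residuals after words of length $d$. The *width* of $L$ is $\sup_{d\ge1}|\mathrm{Res}_d(L)|$.

We describe goals by linear-time formulas. The goals $p$, $\bigcirc p$ and $\Box p$ have width 1, the goal $p\,\mathcal Uq$ has width 2, and $E_k$ has width $2^k$.

We use standard facts about ω-regular languages [11]. They are closed under Boolean operations and residuals, have finitely many residuals, and are recognized by deterministic parity automata. Each nonempty one contains an ultimately periodic word.

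For a set $\mathcal O$ of operators, the language $\mu[\mathcal O]$ is given by
$$\varphi::=p\mid Z\mid O(\varphi,\dots,\varphi)\mid\mu Z.\varphi\mid\nu Z.\varphi .$$
Here $O$ is a Boolean connective or constant, a *step operator* $\mathsf{AX}$ or $[\alpha]$ for a joint action $\alpha$, a member of $\mathcal O$, or the dual of one of these.

An argument may contain free variables only if $O$ is monotone in that argument. Thus negation applies only to sentences, which is no restriction since duals are present. Each variable has a unique binding formula. The size $|\varphi|$ is the number of distinct subformulas.

### 3.2 Semantics

A *model* is a finite imperfect information concurrent game structure, as in [7]. Its states are labelled by atoms. At each state, each agent has a finite nonempty set of actions, and a joint action determines the next state. Each agent $g$ has an equivalence relation $R_g$ on states, and has the same actions at equivalent states.

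A model also specifies a set $I$ of initial states, closed under every $R_g$. Let $H$ be the set of histories starting in $I$. A history records states and joint actions, and its length is its number of actions. In [7] all states are initial. None of the concrete operators below looks outside $H$, so specifying $I$ changes no truth value.

We write $h\approx_gh'$ if the two histories have equal length, corresponding states are $R_g$-related, and $g$ performs the same actions in both. Put $\approx_G\;=\bigcap_{g\in G}\approx_g$. A *strategy* for $G$ assigns available actions to its members at every history, and is constant on $\approx_G$-classes. Its *outcomes* from $h$ are the infinite extensions of $h$ that obey it from $h$ onwards.

**Definition 2.** An $r$-ary *operator* assigns to each model a map $(2^H)^r\to2^H$ that does not depend on the labelling. It is a *future operator* if, in each model, whether $h\in O(X_1,\dots,X_r)$ depends only on which histories of length at least $|h|$ belong to the $X_l$. The *dual* of $O$ is obtained by complementing the arguments and the result.

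Sets $X_1,\dots,X_k\subseteq H$ *spell* the letter $\{l:h\in X_l\}$ at a history $h$, and hence a word along each path.

**Definition 3.** For a $k$-ary goal $L$, the *coalition operator* $\langle\!\langle G\rangle\!\rangle L$ is defined as follows. We have $h\in\langle\!\langle G\rangle\!\rangle L(X_1,\dots,X_k)$ iff $G$ has a strategy such that, on every outcome from every $h'\approx_Gh$, the word spelled from time $|h|$ onwards belongs to $L$.

The goals $\bigcirc p$, $\Box p$ and $p\,\mathcal Uq$ give exactly the operators of [7]. We call this set $\mathcal O_0$. The goal $p$ gives distributed knowledge $D_G$.

The set $\mathsf{AX}\,X$ consists of the histories whose one-step extensions all lie in $X$. The operator $[\alpha]$ is similar but considers only the extension by $\alpha$, and holds vacuously if $\alpha$ is unavailable.

All these are future operators. So are common knowledge and the strategic operators for coalitions that do not share knowledge. The *past operator* $\ominus$ is not: $h\in\ominus X$ iff $|h|>0$ and the immediate prefix of $h$ lies in $X$.

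Atoms are evaluated at the last state of a history, and $\mu,\nu$ denote least and greatest fixed points in $2^H$. We write $\|\psi\|_V$ for the value of $\psi$ under a valuation $V$ of the variables. A sentence *expresses* $\langle\!\langle G\rangle\!\rangle L$ if it has the same value as $\langle\!\langle G\rangle\!\rangle L(p_1,\dots,p_k)$ in every model.

### 3.3 Properties of the Semantics

We first show that a formula can be evaluated on part of a model once the values of its subformulas elsewhere are known.

Fix a sentence $\varphi$ and a model. Working from outer binders to inner ones, define the valuation $V^*$ that gives each variable the value of its binding formula. Write $\psi^*=\|\psi\|_{V^*}$. Given $P\subseteq H$ and a subformula $\psi=O(\chi_1,\dots,\chi_r)$, define a map on subsets of $P$ by
$$O_\psi(Y_1,\dots,Y_r)=P\cap O\big(Y_1\cup(\chi_1^*\setminus P),\dots,Y_r\cup(\chi_r^*\setminus P)\big).$$

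**Lemma 1.** *For every $P\subseteq H$, the sets $\psi^*\cap P$ are determined by $\varphi$, the values of the atoms on $P$, and the maps $O_\psi$.*

*Proof.* Define the local value $\mathrm{loc}(\psi,V)\subseteq P$ by restricting atoms and variables to $P$, using the maps $O_\psi$, and taking fixed points in $2^P$. Both local and ordinary values are monotone in $V$. We prove by induction on $\psi$:

- (a) if $V\subseteq V^*$ pointwise, then $P\cap\|\psi\|_V\subseteq\mathrm{loc}(\psi,V)$;
- (b) if $V\supseteq V^*$ pointwise, then $\mathrm{loc}(\psi,V)\subseteq\|\psi\|_V$.

Atoms and variables are immediate. Let $\psi=O(\chi_1,\dots,\chi_r)$. Under the assumption of (a),
$$\|\chi_l\|_V\subseteq\mathrm{loc}(\chi_l,V)\cup(\chi_l^*\setminus P).$$
This follows from the induction hypothesis inside $P$ and from monotonicity outside $P$. Under the assumption of (b), the reverse inclusion holds. If $\chi_l$ is a sentence, both sides are independent of $V$, so taking $V=V^*$ shows that they are equal. Since $O$ is monotone in the remaining arguments, (a) and (b) follow.

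Now let $\psi$ bind $Z$ in $\chi$, so that $\psi^*=\chi^*=Z^*$. Put $X=\|\psi\|_V$ and $Y=\mathrm{loc}(\psi,V)$.

*Case $\mu$, (a).* Let $X'=Z^*\cap(Y\cup(H\setminus P))$. The set $\|\chi\|_{V[Z:=X']}$ is contained in $Z^*$ by monotonicity. By induction, its part in $P$ is contained in $\mathrm{loc}(\chi,V[Z:=X'])\subseteq\mathrm{loc}(\chi,V[Z:=Y])=Y$. So $X'$ is a prefixed point, and $X\subseteq X'$.

*Case $\mu$, (b).* Here $X\supseteq Z^*$. By induction, $\mathrm{loc}(\chi,V[Z:=X])\subseteq X\cap P$. So $X\cap P$ is a local prefixed point, and $Y\subseteq X$.

*Case $\nu$, (a).* Here $X\subseteq Z^*$. By induction, $X\cap P\subseteq\mathrm{loc}(\chi,V[Z:=X])$. So $X\cap P$ is a local postfixed point, and $X\cap P\subseteq Y$.

*Case $\nu$, (b).* Let $X'=Z^*\cup Y$. The set $\|\chi\|_{V[Z:=X']}$ contains $Z^*$ by monotonicity. By induction, it contains $\mathrm{loc}(\chi,V[Z:=X'])\supseteq Y$. So $X'$ is a postfixed point, and $Y\subseteq X'\subseteq X$.

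Taking $V=V^*$ gives $\psi^*\cap P=\mathrm{loc}(\psi,V^*)$. Applied to binding formulas from the outside in, this determines every $Z^*\cap P$ from the stated data. It then determines every $\psi^*\cap P$. ∎

Our countermodels all have the following shape.

**Definition 4.** An $(n,\ell)$-*fan*, for $n,\ell\ge1$, is a model with distinguished *stem states* $s_{i,t}$, where $i\in[n]$ and $0\le t<\ell$, such that:

1. the initial states are the $s_{i,0}$;
2. each *level* $\{s_{1,t},\dots,s_{n,t}\}$ is an $R_g$-class for every agent $g$;
3. for $t<\ell-1$, every agent has only the action $0$ at $s_{i,t}$, and the successor is $s_{i,t+1}$;
4. no other transition enters a stem state.

We call $s_{i,0},\dots,s_{i,\ell-1}$ *thread* $i$. Each stem state ends exactly one history, with which we identify it. From now on, $P$ denotes the set of these histories, which are those of length less than $\ell$.

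A *trace* of an operator $O$ is a map $(2^P)^r\to2^P$ of the form
$$(Y_1,\dots,Y_r)\mapsto P\cap O(Y_1\cup T_1,\dots,Y_r\cup T_r),$$
for some $(n,\ell)$-fan and some $T_1,\dots,T_r\subseteq H\setminus P$. In particular, each $O_\psi$ is a trace of $O$.

**Lemma 2.** *For fixed $n$ and $\ell$, an operator $O$ and its dual each have at most $2^\beta$ traces, where:*

1. *$\beta=0$ if $O$ is Boolean or is $\ominus$;*
2. *$\beta=n$ if $O$ is a step operator;*
3. *$\beta=n2^{rn}$ if $O$ is $r$-ary and $\ell=1$;*
4. *$\beta=c\,m^n$ if $O=\langle\!\langle G\rangle\!\rangle L$, where $L$ has width at most $m$ and $c$ is the number of distinct sets among $\mathrm{Res}_1(L),\dots,\mathrm{Res}_\ell(L)$.*

*Proof.* Complementation matches the traces of $O$ with those of its dual. In case 1, the result on $P$ is a fixed function of the $Y_l$. In case 2, the same holds except at the $n$ states of the last level, where the result is independent of the $Y_l$. Case 3 counts all maps $(2^P)^r\to2^P$.

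For case 4, fix the fan and the sets $T_l$. There are no choices before the last level, so the outcomes of a strategy $F$ from $s_{i,t}$ do not depend on $t$. Let $W_i(F)$ be the nonempty set of words that the $T_l$ spell on these outcomes from time $\ell$ onwards. Let $u_i$ be the word that the $Y_l$ spell on $s_{i,t},\dots,s_{i,\ell-1}$. The operator holds at the states of level $t$ iff
$$\exists F\ \forall i\in[n]:\quad W_i(F)\subseteq u_i^{-1}L .$$
This condition depends only on the tuple $(u_i^{-1}L)_{i\in[n]}$, and it fails if a component is empty. The remaining tuples lie in $\bigcup_{1\le d\le\ell}\mathrm{Res}_d(L)^n$, which has at most $c\,m^n$ elements. One bit for each of them determines the trace. ∎

## 4 The Limits of Fixed-point Characterization

Throughout this section, $G$ is any coalition and agent 1 is a member of $G$. In all countermodels, every other agent has only the action $0$.

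### 4.1 Coalition Operators

We begin by generalizing Example 1. A *table* of a goal $L$ is a finite 0/1 matrix $\Theta$ for which there are words $u_a$ of a common positive length, and infinite words $v_b$, such that
$$\Theta_{ab}=1\iff u_av_b\in L .$$
A table is *proper* if it contains a 0 and every row contains a 1.

**Theorem 1.** *Let $\mathcal O$ consist of coalition operators, with arbitrary goals and coalitions. Let $L$ be ω-regular, and suppose that $\varphi\in\mu[\mathcal O]$ expresses $\langle\!\langle G\rangle\!\rangle L$. Then every proper table of $L$ is a table of some goal occurring in $\varphi$.*

*Proof.* Suppose that a proper $r\times c$ table $\Theta$ of $L$ is not a table of any goal in $\varphi$. Let it be given by words $u_a$ of length $\ell$ and words $v_b$. The words that realize a given column form a nonempty ω-regular set, so we may take each $v_b$ to be ultimately periodic. Since $\Theta$ is proper, $c\ge2$.

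*The models.* Take an $(rc,\ell)$-fan with $c$ threads for each row $a$, each labelled by $u_a$. Write $a(i)$ for the row of thread $i$. Outside the stem, place $c$ disjoint lassos, the $b$-th labelled by $v_b$. On the lassos, each agent has only the action $0$ and distinguishes all states.

At the last stem level, the actions of agent 1 are maps $y:[rc]\to[c]$, given names that do not occur in $\varphi$. The action $y$ sends thread $i$ to the start of lasso $y(i)$. Call $y$ *losing* if $\Theta_{a(i),y(i)}=0$ for some $i$.

In the model $M^-$, the available maps are exactly the losing ones. The model $M^+$ has one further map $y^+$, which sends the threads of each row $a$ *onto* the nonempty set $\{b:\Theta_{ab}=1\}$. A strategy must choose the same map on all threads. Hence $\langle\!\langle G\rangle\!\rangle L$ holds initially in $M^+$ and fails in $M^-$.

In both models, every thread can be sent to every lasso. Indeed, a row containing a 0 has at least two threads, so another thread can always be used to make the map losing.

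*The invariant.* Let the *type* of $s_{i,t}$ be $(a(i),t)$, and let the type of any other history be its last state. The two models have the same finite set of types. We claim that each operator in $\varphi$ maps unions of types to unions of types, and does so in the same way in both models.

This is clear for Boolean connectives, and it passes to duals. At a history ending on a lasso, all indistinguishable histories end in the same state and have a unique continuation. So the claim holds there for all operators.

Step operators plainly satisfy the claim before the last stem level. At that level, each $[\alpha]$ in $\varphi$ holds vacuously, and $\mathsf{AX}$ inspects the starts of all $c$ lassos.

It remains to consider an operator $\langle\!\langle G'\rangle\!\rangle L'$ at stem level $t$. Its arguments spell a word $u'_a$ of length $\ell-t$ on the threads of row $a$, and a word $v'_b$ on lasso $b$. Let $\Theta'$ be the resulting table of $L'$. Say that $y$ *passes* if $\Theta'_{a(i),y(i)}=1$ for all $i$.

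If $1\notin G'$, the operator holds iff every available map passes. In both models, this means that $\Theta'$ contains no 0.

If $1\in G'$, the operator holds iff some available map passes. Suppose that $y^+$ passes. Then $\Theta'\ge\Theta$ entrywise. By assumption $\Theta'\ne\Theta$, so there are $a,b$ with $\Theta'_{ab}=1$ and $\Theta_{ab}=0$. Alter $y^+$ by sending one thread of row $a$ to lasso $b$. The new map passes and is losing, so it is available in $M^-$. This proves the claim.

Unions of types form a finite lattice containing $\emptyset$ and $H$, so fixed-point iterations stay in this lattice and terminate. By induction on formulas, $\varphi$ holds at the same types in $M^-$ and $M^+$, a contradiction. ∎

Thus each proper table of the desired goal must already be present in a single primitive. It cannot be assembled from several.

**Corollary 1.** *Let $m\ge1$, and let $\mathcal W_m$ contain all coalition operators whose goals have width at most $m$. For ω-regular $L$, the language $\mu[\mathcal W_m]$ expresses $\langle\!\langle G\rangle\!\rangle L$ iff $L$ has width at most $m$. These languages form a strict hierarchy.*

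*Proof.* One direction is trivial. If $L$ has $m+1$ nonempty residuals at one length, choose columns witnessing that they are nonempty and distinct. This gives a proper table with $m+1$ distinct nonzero rows, which no goal of width at most $m$ has. For strictness, the goal "$p$ holds at least $m$ times" has width $m+1$. ∎

For $f:\Sigma_k\to\{0,1\}$, let $L_f$ contain the words whose letters have a union $x$ with $f(x)=1$. These goals are the Boolean combinations of $\Diamond p_1,\dots,\Diamond p_k$.

**Corollary 2.**

1. *The logic of [7] expresses $\langle\!\langle G\rangle\!\rangle L_f$ iff $\mu[\mathcal O_0]$ does, iff $L_f$ is $\Diamond\bigvee_{l\in J}p_l$ or $\Box\bigwedge_{l\in J}\neg p_l$ for some $J\subseteq[k]$.*
2. *Let $f$ be monotone and $d\ge1$. Let $\mathcal O$ consist of $\mathcal O_0$ and all coalition operators for $E_d$. Then $\mu[\mathcal O]$ expresses $\langle\!\langle G\rangle\!\rangle L_f$ iff the irredundant positive conjunctive normal form of $f$ has at most $d$ clauses.*

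*Proof.* At each length, the goals of $\mathcal O_0$ have at most one residual that is neither empty nor universal. So none of their tables has two distinct nonconstant rows.

(1) The listed goals belong to the language of [7], which is contained in $\mu[\mathcal O_0]$. Conversely, suppose that $\mu[\mathcal O_0]$ expresses $\langle\!\langle G\rangle\!\rangle L_f$. If $f$ is constant, take $J=\emptyset$.

Otherwise put $f_x(y)=f(x\cup y)$. The residual of $L_f$ after the letter $x$ is $L_{f_x}$. Two distinct nonconstant functions $f_x$ would give a proper table with two distinct nonconstant rows, contrary to Theorem 1. Since $f_\emptyset=f$, each $f_{\{l\}}$ is therefore constant or equal to $f$.

Let $J=\{l:f_{\{l\}}\text{ is constant}\}$. Then $f(x)=f([k])$ when $x$ meets $J$, and $f(x)=f(\emptyset)$ otherwise. These two values differ, which gives one of the two forms.

(2) Let $z_1,\dots,z_e$ be the maximal sets on which $f$ is 0. The clauses of the normal form are the disjunctions over their complements, so
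$$L_f=\bigwedge_{a\le e}\Diamond\bigvee_{l\notin z_a}p_l .$$
If $e\le d$, this is an instance of $E_d$, with unused arguments set to $\top$.

If $e>d$, the words $u_a=z_a$ and $v_b=z_b^\omega$ give a proper table whose zeros are exactly its diagonal entries. It is not a table of a goal of $\mathcal O_0$. In a table of $E_d$, each diagonal zero is caused by an index in $[d]$ missing from both its row word and its column word. Two of the $e$ zeros would share an index, producing a zero off the diagonal. Theorem 1 now applies. ∎

In particular, the language of [7] cannot state the conclusion of superadditivity for two eventualities, or for one eventuality and one invariant.

### 4.2 Arbitrary Future Operators

Theorem 1 concerns coalition operators, and its proof uses actions that the formula does not name. Our main lower bound removes both restrictions. It uses a version of Example 1 with $k$ kinds of tokens and $n$ possible shells.

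Let $T=kn$, and put
$$A=\Big\{x\in\Sigma_k^{\,n}:\ \sum_i|x_i|=\lfloor T/2\rfloor\Big\},\qquad |A|=\binom{T}{\lfloor T/2\rfloor}\ge\frac{2^{kn}}{kn+1}.$$
For each nonempty $\Omega\subseteq A$, fix a surjection $\kappa:\{0,1\}^T\to\Omega$. For $x\in A$, the *shell game* $M(\Omega,x)$ is the following $(n,1)$-fan.

- The states are the pairs $(i,w)$ with $i\in[n]$ and $w\in\{0,1\}^{\le T}$. The stem states are $s_{i,0}=(i,\varepsilon)$.
- For every agent, two states are indistinguishable iff they have the same component $w$.
- While $|w|<T$, agent 1 chooses a bit, which is appended to $w$. States with $|w|=T$ are sinks with the single action $0$.
- The state $(i,\varepsilon)$ has label $\{p_l:l\in x_i\}$. A sink $(i,w)$ has label $\{p_l:l\notin\kappa(w)_i\}$. All other labels are empty.

A strategy for $G$ produces the same word $w\in\{0,1\}^T$ on all threads, and every such word can be produced. The outcome on thread $i$ satisfies $E_k$ iff $\kappa(w)_i\subseteq x_i$. All members of $A$ have the same total size, so these inclusions hold for all $i$ iff $\kappa(w)=x$. Hence
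$$\langle\!\langle G\rangle\!\rangle E_k\text{ holds initially in }M(\Omega,x)\iff x\in\Omega. \tag{1}$$

**Theorem 2.** *Let $k,m$ be positive integers with $m<2^k$. Suppose that each member of $\mathcal O$ is a future operator with at most $\log_2m$ arguments, or a coalition operator whose goal has width at most $m$. If a sentence $\varphi\in\mu[\mathcal O]$ agrees with $\langle\!\langle G\rangle\!\rangle E_k$ at the initial states of all shell games with $n$ threads, then*
$$|\varphi|\ \ge\ \frac{(2^k/m)^n}{n(kn+1)} .$$
*Consequently $\mu[\mathcal O]$ does not express $\langle\!\langle G\rangle\!\rangle E_k$. With $m=2^{k-1}$, this applies to the collection of all future operators with fewer than $k$ arguments.*

*Proof.* Fix $\Omega$. The games $M(\Omega,x)$ differ only in the labels of their stem states.

First apply Lemma 1 to the set $H\setminus P$ of histories of positive length. The atoms on this set do not depend on $x$. Neither do the induced operator maps, because a future operator evaluated there ignores the histories of length 0. So the sets $\psi^*\setminus P$ do not depend on $x$.

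It follows that the traces $O_\psi$ on $P$ depend only on $\Omega$. Call this family of traces the *signature* of $\Omega$. By Lemma 2 with $\ell=1$, each operator has at most $2^{nm^n}$ traces. Thus there are at most $2^{|\varphi|nm^n}$ signatures.

Now apply Lemma 1 to $P$. The signature of $\Omega$, together with $x$, determines whether $\varphi$ holds initially in $M(\Omega,x)$. By (1), the signature therefore determines $\Omega$. This gives
$$2^{|A|}-1\le2^{|\varphi|nm^n}.$$
Both exponents are positive integers, so $|A|\le|\varphi|nm^n$. The stated bound follows, and it tends to infinity with $n$. ∎

Every finite set of future operators has bounded arity, so it fails to express $\langle\!\langle G\rangle\!\rangle E_k$ for all large $k$. The arity threshold is exact, since $\langle\!\langle G\rangle\!\rangle E_k$ is itself a future operator with $k$ arguments.

The size bound is also close to optimal. In terms of the horizon $T=kn$, it gives
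$$|\varphi|\ge \frac{2^{(1-(\log_2m)/k)\,T}}{T(T+1)}.$$
For comparison, write $[a]$ for the step in which agent 1 plays the bit $a$. Put $\theta_{l,\varepsilon}=p_l$ and $\theta_{l,aw}=p_l\vee[a]\theta_{l,w}$. The formula
$$\bigvee_{w\in\{0,1\}^T}D_G\bigwedge_{l\le k}\theta_{l,w}$$
lists all plans, is correct at the initial states of these games, and has size $O(k2^T)$. For fixed $m$ and growing $k$, the exponent in the lower bound approaches that of this enumeration.

### 4.3 Adding the Past

With $\ominus$, a formula can inspect the stem from later histories, so the first step of the preceding proof fails. We avoid that step by placing all inputs on one long stem. The goal is now
$$Q_k=\bigwedge_{l\le k}(p_l\vee\Diamond q_l),$$
which says that each item missing at present will eventually be supplied. It has width $2^k$.

**Theorem 3.** *Let $k\ge1$. Let $\mathcal O$ consist of $\ominus$ and coalition operators whose goals are ω-regular and have width less than $2^k$. Then $\mu[\mathcal O]$ does not express $\langle\!\langle G\rangle\!\rangle Q_k$, even on models where one agent has two actions and all others have one.*

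*Proof.* Suppose that $\varphi$ expresses it, and put $m=2^k-1$. Given $n$, enumerate the set $A$ above as $x^0,\dots,x^{\ell-1}$, where $\ell=|A|$.

For nonempty $\Omega\subseteq A$, build an $(n,\ell)$-fan in which $s_{i,t}$ has label $\{p_l:l\in x^t_i\}$. Identify $s_{i,\ell-1}$ with $(i,\varepsilon)$ and continue as in the shell game for $\Omega$, using $q_l$ instead of $p_l$ in the labels of the sinks.

Starting at level $t$, the choice of $w$ achieves $Q_k$ on thread $i$ iff $\kappa(w)_i\subseteq x^t_i$. As in (1), $\langle\!\langle G\rangle\!\rangle Q_k$ holds at level $t$ iff $x^t\in\Omega$. Thus $\varphi^*\cap P$ determines $\Omega$.

All these fans have the same labels on $P$. By Lemma 1, the traces $O_\psi$ therefore determine $\Omega$.

The finitely many goals in $\varphi$ each have finitely many residuals. So the number $c$ in Lemma 2(4) is bounded by an integer $c_\varphi\ge1$ independent of $n$ and $\ell$. Each operator then has at most $2^{c_\varphi nm^n}$ traces. Counting as before gives
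$$\frac{2^{kn}}{kn+1}\le|A|\le|\varphi|\,c_\varphi\,n\,(2^k-1)^n ,$$
which is false for large $n$. ∎

Every ω-regular goal has finite width. Hence no finite set of ω-regular coalition operators expresses all of ATL\*, even with fixed points and the past.

Theorem 2 excludes the past, and Theorem 3 assumes regularity. The last result shows that neither restriction can simply be removed from the corresponding finite-basis statement.

**Theorem 4.** *There is a unary goal $L_*$ such that, for every $G$ and every ω-regular $L$, the language $\mu[\{\ominus,\langle\!\langle G\rangle\!\rangle L_*\}]$ expresses $\langle\!\langle G\rangle\!\rangle L$.*

*Proof.* Enumerate as $\rho_1,\rho_2,\dots$ all maps $\{0,\dots,q-1\}\to\{0,\dots,q-1\}\times\mathbb N$, for all $q\ge1$. Identify $\Sigma_1$ with $\{0,1\}$.

Consider a word with infinitely many maximal runs of ones, of lengths $a_0,a_1,a_2,\dots$. Discard $a_0$, put $z_1=0$, and set $(z_{j+1},c_j)=\rho_{a_j}(z_j)$ for $j\ge1$. The word belongs to $L_*$ iff all these values are defined and $\limsup_jc_j$ is finite and even. No other word belongs to $L_*$.

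Take a deterministic parity automaton for $L$ with states $0,\dots,q-1$ and initial state $0$. It accepts when the largest priority seen infinitely often is even. Each nonempty finite word $w$ induces a map that sends a state to the state reached on $w$ and the largest priority seen on the way. Let $a(w)$ be the index of this map. Only finitely many indices occur, so choose $B$ larger than all of them.

For $0\le e<B$, the sentence
$$C_e=\ominus^e\,\mu Z.(\neg{\ominus}\top\vee\ominus^BZ)$$
holds exactly at the histories whose length is congruent to $e$ modulo $B$.

Define a property $\theta_e$ of histories of length $j$ as follows. Let $d=(j-e)\bmod B$. Then $\theta_e$ holds iff either $d=0$, or $j-d\ge B$ and $d<a(w)$, where $w$ is the word spelled by the atoms at times $j-d-B,\dots,j-d-1$. This property is a Boolean combination of $C_0,\dots,C_{B-1}$ and the formulas $\ominus^ip_l$ and $\ominus^i\top$ with $i<2B$.

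Take any path and any starting time congruent to $e$ modulo $B$. Split the word spelled by the atoms from that time into blocks $w_1,w_2,\dots$ of length $B$. From the same time, $\theta_e$ spells
$$1^{a_0}0^{B-a_0}\ \ 1^{a(w_1)}0^{B-a(w_1)}\ \ 1^{a(w_2)}0^{B-a(w_2)}\cdots$$
for some $1\le a_0<B$. This word belongs to $L_*$ iff the automaton accepts $w_1w_2\cdots$. The equivalence holds on every path, so
$$\bigvee_{e<B}\big(C_e\wedge\langle\!\langle G\rangle\!\rangle L_*(\theta_e)\big)$$
expresses $\langle\!\langle G\rangle\!\rangle L$. ∎

The proof still works when sentences replace the atoms, so it translates nested formulas too. Thus $\ominus$ and one unary operator per coalition form a finite basis for ATL\*. By Theorem 3, no goal with this property can be ω-regular.

## 5 Related Work

The semantics used here is that of Jiang, Zhang and Perrussel [7]. Guelev, Dima and Enea [4] had earlier studied coalitions that act on distributed knowledge, and used past operators to treat "until" through epistemic goals. For memoryless strategies, Bulling and Jamroga [2] compare ATL with a fixed-point logic of next-step ability. Jamroga, Knapik and Kurpiewski [6] use such fixed points as approximations.

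The closest result is due to Dima, Maubert and Pinchinat [3, Theorem 11]. They show that the epistemic μ-calculus cannot express $\langle\!\langle a\rangle\!\rangle\Diamond p$ under synchronous perfect recall. Our shell games follow their idea of placing binary choice trees below indistinguishable states, although their proof combines accepting runs of a jumping automaton.

Apart from the convention on recalling one's own actions, their theorem is the case $k=m=1$ of Theorem 2. It leaves open whether adding reachability, or finitely many other operators, restores completeness. Theorems 2 and 3 exclude this for future operators, and for ω-regular coalition operators with the past. We know of no earlier result of either kind.

Under perfect information, Laroussinie, Markey and Oreiby [8] show that ATL lacks a release operator, and Rabinovich and Maoz [10] show that CTL\* has no finite basis of modalities. Both gaps disappear when fixed points are added, whereas the gaps proved here persist.

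Defining temporal operators by word languages goes back to Wolper [12]. Counting traces adapts Nechiporuk's method of counting subfunctions [9]. Counting also underlies the hierarchy theorems for generalized quantifiers [5]. Lemma 1 is an algebraic form of the familiar fact that positions of a parity game can be replaced by their winners.

## 6 Conclusion

The partial fixed-point account in [7] cannot be extended to all temporal goals by adding finitely many future operators. The abilities produced by superadditivity already require operators of unbounded arity. With the past available, a basis of ω-regular coalition operators must still have unbounded width, while one non-regular goal suffices.

Two questions remain open here. We do not know whether $E_k$ can replace $Q_k$ in Theorem 3. Also, our lower bounds concern monotone fixed points over sets of histories. They do not address finite bases for calculi with fixed points over tuples of histories.
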